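\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Edge Multiscale Spaces in Rough Media: Exponential Convergence of Hybrid Schwarz in the Plane and an Obstruction in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge multiscale space consists of local solutions with piecewise linear boundary data, so its construction needs no eigenvalue problem. We study such spaces for scalar coefficients that are only measurable and of bounded contrast, and find that their accuracy depends on the dimension.

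In two dimensions they converge exponentially in the number of edge nodes, as optimal spectral spaces do. We prove this for the Helmholtz equation on a square, discretized by linear elements on non-obtuse quasi-uniform meshes, with constants independent of the mesh size. Suppose that the inverse mesh size and the discrete stability constants grow polynomially in the wavenumber $k$, and that the overlap is of order $k^{-1}$. Then a hybrid Schwarz iteration with subdomains of size $H$ is contractive with an edge multiscale coarse space of dimension $O(kH^{-1}\log k)$. The coarse solve may be of Galerkin type if $kH$ is small, and is of least squares type for general $H$.

In three dimensions exponential local approximation is impossible for any boundary data fixed independently of the coefficient, already for $k=0$. For every $n$-dimensional space of Lipschitz data on a cube there is a scalar coefficient, with contrast bounded independently of $n$, for which the interior error is at least $cn^{-\beta}$.
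\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65N30, 65N55, 35B60

\noindent\textbf{Key words:} Helmholtz equation, rough coefficients, hybrid Schwarz preconditioner, edge multiscale space, unique continuation

\section{Introduction}

The coarse space of a two-level method for the Helmholtz equation has to carry waves across the whole domain. Local approximation errors are amplified on the way, and convergence proofs therefore ask the local spaces for an accuracy that is a negative power of the wavenumber $k$. Algebraically convergent local spaces reach this accuracy with a power of $k$ functions per subdomain, and exponentially convergent ones with a power of $\log k$. In applications the accuracy has to be achieved in strongly heterogeneous media.

The established route to exponential convergence in rough media is spectral. Babu\v ska and Lipton \cite{BL} characterized the optimal local spaces by an eigenvalue problem; related spaces on edges are studied in \cite{CHW}. Spectral coarse spaces for Helmholtz problems were analyzed by Hu and Li \cite{HL} and, for bounded measurable coefficients, by Ma, Alber, Scheichl and Zhang \cite{MASZ}. The latter work uses the local rate $\exp(-cn^{1/d})$ for $n$ eigenfunctions in dimension $d$. For the continuous diffusion equation, the rate $\exp(-cn^{1/(d-1)})$ was recently proved by Jin and by Hauck, Ma and Peterseim; see \cite{HMP}. These spaces are selected according to the medium. Random boundary data are a known substitute for the eigenvalue problem \cite{BS,CLLW}.

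Edge multiscale (EMs) spaces \cite{FCL,FLCG} are simpler. One fixes piecewise linear functions with $2^\ell$ intervals on each edge of a subdomain and extends them as local solutions. Such extensions were also proposed in \cite{BLSS}, and the worst-case error of spaces generated by finitely many boundary data goes back to the penetration function of \cite{BLS}. Fu, Gong, Li and Wang \cite{FGLW} made EMs spaces the coarse level of a hybrid Schwarz preconditioner (EMs-HS) and reported good performance in heterogeneous media. Its analysis \cite{FGLW,FGLW2,FGLL} covers constant coefficients and $kH\lesssim1$, and rests on bounds that are algebraic in $2^{-\ell}$. The most recent result \cite{FGLL}, for a variant with modified impedance conditions, requires $\ell>\frac12\log_2k$.

This raises a basic question. Can boundary data that are chosen without looking at the medium be as good as eigenfunctions, for every medium? We show that the answer is yes in the plane and no in space. The planar results hold under Assumptions \ref{ass:mesh} and \ref{ass:dd}: scalar coefficients of bounded contrast, linear elements on a non-obtuse quasi-uniform mesh, and a Cartesian decomposition of a square whose partition of unity vanishes on the outer half of the overlap.
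\begin{itemize}
\item[1.] For $d=2$, an edge mesh with $m$ intervals per overlap width gives the local error $e^{-cm}$ (Theorem \ref{thm:local}). The estimate is fully discrete and uniform in the mesh size $h$. It holds for $m\ge C$ if $kH$ is small, and for $m\ge C\log(2\gamma)$ in general, where $\gamma$ is the discrete stability constant.
\item[2.] For $d=2$ and $m\ge C\log(\gamma/h)$, the hybrid Schwarz iteration contracts by the factor $e^{-cm}$ (Theorem \ref{thm:hybrid}). We use the Galerkin coarse solve for small $kH$ and a least squares solve for arbitrary $H$. If $\gamma/h$ is polynomial in $k$, subdomains and overlap of size $\simeq k^{-1}$ need only $O(\log k)$ functions per interior subdomain.
\item[3.] For $d=3$ and $k=0$, every $n$-dimensional space of Lipschitz boundary data has local error at least $cn^{-\beta}$ for some scalar coefficient of bounded contrast (Theorem \ref{thm:3d}). This applies to hat functions, wavelets and polynomials alike.
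\end{itemize}

Both answers come from unique continuation. We do not approximate the boundary trace of a local solution. By duality, we show instead that a solution with zero trace, whose flux is orthogonal to the edge space, has exponentially small flux. In the continuous planar setting, the solution and its stream function form a quasiregular map (see, e.g., \cite{Al}) with a zero in every interval of the edge mesh, and one would apply Jensen's formula. That argument is not available for finite element functions, and Lemma \ref{lem:network} replaces it. Its proof uses the rectangles that Brooks, Smith, Stone and Tutte \cite{BSST} attach to a planar network, together with the classical length--area method. For other unique continuation results on planar graphs, see \cite{BCG}. In three dimensions we start from a self-similar version of the counterexamples of Pli\'s \cite{Pl} and Miller \cite{Mi}, and perturb it so that it leaks a flux which the given data cannot detect.

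Sections \ref{sec:fem}--\ref{sec:coarse} describe the discretization, the preconditioner and the coarse space. Section \ref{sec:conv} contains the planar analysis and Section \ref{sec:3d} the lower bound. We write $\|\cdot\|_D$ for the $L^2(D)$ norm, $\|v\|_{V(D)}^2=\|\nabla v\|_D^2+k^2\|v\|_D^2$ and $\|\cdot\|_V=\|\cdot\|_{V(\Omega)}$. In Sections \ref{sec:fem}--\ref{sec:conv}, the positive constants $c,C$ and those implied by $\lesssim,\simeq$ depend only on the coefficient bound $\kappa$ and on the regularity constants of the mesh and the partition of unity.

\section{The Helmholtz equation and its finite element approximation}\label{sec:fem}

Let $\Omega=(0,1)^2$ and $k\ge1$. We consider
\[
-\nabla\cdot(\mu\nabla u)-k^2\nu u=f\ \text{ in }\Omega,\qquad \mu\,\partial_nu+iku=g\ \text{ on }\partial\Omega.
\]
For $D\subset\Omega$ put
\[
a_D(v,w)=\int_D(\mu\nabla v\cdot\nabla\bar w-k^2\nu v\bar w)\,dx+ik\int_{\partial D\cap\partial\Omega}v\bar w\,ds,\qquad a=a_\Omega.
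\]
Let $V_h$ be the space of continuous piecewise linear functions on a triangulation $\mathcal T_h$ with maximal diameter $h$. Its nodal basis is $\{\varphi_x\}$, and $\Pi_h$ is nodal interpolation. The discrete operator $A:V_h\to V_h'$ is given by $\langle Av,w\rangle=a(v,w)$.

\begin{assumption}\label{ass:mesh}
The coefficients $\mu,\nu$ are real and measurable, with $\kappa^{-1}\le\mu,\nu\le\kappa$. The mesh is shape regular and quasi-uniform, has no obtuse angle, and satisfies $kh\le1$.
\end{assumption}

The coefficients need not be resolved by the mesh. We have the usual bounds
\begin{equation}\label{eq:garding}
|a(v,w)|\lesssim\|v\|_V\|w\|_V,\qquad \kappa^{-1}\|v\|_V^2\le\operatorname{Re}a(v,v)+2\kappa k^2\|v\|_\Omega^2.
\end{equation}

It will be useful to view the discrete equation as a network. Let $D$ be a rectangle that is a union of triangles. Numbers $c_e$ attached to the edges of $\overline D$ are called \emph{admissible conductances} if, for some $\Lambda\simeq1$,
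\begin{equation}\label{eq:adm}
0\le c_e\le\Lambda,\quad\text{and every triangle has two edges with }c_e\ge\Lambda^{-1}.
\end{equation}
We call edges of the latter kind \emph{good}. Write $d_ev$ for the increment of $v$ along $e$, and $\cL v(x)=\sum_yc_{xy}(v(x)-v(y))$, where $y$ runs over the neighbors of $x$. Then
\begin{equation}\label{eq:green}
\sum_xw(x)\cL v(x)=\sum_ec_e\,d_ev\,d_ew,\qquad\sum_{e\subset T}c_e|d_ev|^2\simeq\|\nabla v\|_T^2.
\end{equation}

\begin{lemma}\label{lem:cond}
The conductances $c_{xy}=-\int_D(\mu\nabla\varphi_x\cdot\nabla\varphi_y-k^2\nu\varphi_x\varphi_y)$ are admissible. At every node $x\in\overline D\setminus\partial\Omega$,
\[
a_D(v,\varphi_x)=\cL v(x)-\beta_xv(x),\qquad 0\le\beta_x:=k^2\int_D\nu\varphi_x\lesssim k^2h^2.
\]
\end{lemma}
\begin{proof}
A triangle contributes to $c_e$ a nonnegative mass term of size $O(k^2h^2)$, and half the mean of $\mu$ times the cotangent of the angle opposite to $e$. The cotangents are nonnegative and bounded. The two smaller angles stay away from $\pi/2$ by shape regularity. This gives \eqref{eq:adm}. The identity follows from $\sum_y\varphi_y=1$.
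\end{proof}

\section{The hybrid Schwarz method}

Divide $\Omega$ into $N\ge4$ squares $K_i$ of side $H$. With distances measured in the maximum norm, set
\[
\Omega_i=\{x\in\Omega:\dist_\infty(x,K_i)<\delta\},\qquad\Gamma_i=\overline{\partial\Omega_i\cap\Omega}.
\]

\begin{assumption}\label{ass:dd}
Each $\overline\Omega_i$ is a union of triangles, and $16h\le\delta\le\min\{H/2,k^{-1}\}$. The partition of unity $\{\chi_i\}$ satisfies $0\le\chi_i\le1$, $|\nabla\chi_i|\lesssim\delta^{-1}$ and $\supp\chi_i\subset\{\dist_\infty(\cdot,K_i)\le\delta/2\}$.
\end{assumption}

Let $\omega_i$ be the union of the triangles that meet $\supp\chi_i$. Let $V_{h,i}=V_h|_{\Omega_i}$, and let $V_{h,i}^0$ be the subspace of functions vanishing on $\Gamma_i$.

\subsection{RAS-imp preconditioner}

Define $A_i:V_{h,i}\to V_{h,i}'$ by the impedance form $a_i(v,w)=a_{\Omega_i}(v,w)+ik\int_{\Gamma_i}v\bar w$. Let $R_i^T$ extend nodal values by zero, let $R_i$ be its dual, and put $\tilde R_i^Tv=R_i^T\Pi_h(\chi_iv)$. The one-level preconditioner is
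\[
B_{\rm RAS}=\sum_i\tilde R_i^TA_i^{-1}R_i.
\]
We assume that $A$ and all $A_i$ are invertible, and fix $\gamma\ge1$ with
\begin{equation}\label{eq:stab}
\|A^{-1}\|\le\gamma,\qquad\|A_i^{-1}\|\le\gamma\quad(1\le i\le N),
\end{equation}
in the operator norms induced by $\|\cdot\|_V$ and $\|\cdot\|_{V(\Omega_i)}$. The space of local discrete solutions is
\[
V_i^\partial=\{v\in V_{h,i}:a_{\Omega_i}(v,w)=0\ \text{ for all }w\in V_{h,i}^0\}.
\]
Since $\sum_i\tilde R_i^T(v|_{\Omega_i})=v$ for $v\in V_h$, and $R_i^Tw$ is the zero extension of $w\in V_{h,i}^0$, we have
\begin{equation}\label{eq:remainder}
(I-B_{\rm RAS}A)v=\sum_i\tilde R_i^Tv_i^\partial,\qquad v_i^\partial:=v|_{\Omega_i}-A_i^{-1}R_iAv\in V_i^\partial.
\end{equation}

\subsection{The hybrid preconditioner}

Given a coarse space $V_{h,0}\subset V_h$, we use one of two coarse solvers $B_{\rm c}:V_h'\to V_{h,0}$:
\begin{itemize}
\item[(G)] the Galerkin solver, for which $r-AB_{\rm c}r$ vanishes on $V_{h,0}$;
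\item[(LS)] the least squares solver, for which $B_{\rm c}r$ minimizes $|r-Av_0|_2$ over $v_0\in V_{h,0}$, where $|r|_2^2=\sum_x|\langle r,\varphi_x\rangle|^2$.
\end{itemize}
In both cases the coarse matrix couples only nearby subdomains. As in \cite{FGLW}, the two levels are combined multiplicatively:
\begin{equation}\label{eq:hybrid}
B_{\rm hybrid}=B_{\rm RAS}+B_{\rm c}(I-AB_{\rm RAS}),\qquad I-B_{\rm hybrid}A=(I-B_{\rm c}A)(I-B_{\rm RAS}A).
\end{equation}

\section{Coarse space}\label{sec:coarse}

An \emph{edge mesh} divides $\Gamma_i$ into intervals, each a union of fine edges. The \emph{edge space} $E_i$ consists of the continuous functions on $\Gamma_i$ that are linear in arclength on each interval. Put
\[
\sigma(x)=\min\{\delta,\dist(x,\partial\Omega)\}.
\]
We say that the edge mesh has \emph{resolution} $m\ge1$ if every interval $J$ is either a single fine edge or satisfies $|J|\le m^{-1}\min_J\sigma$.

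On the boundary of an interior subdomain $\sigma=\delta$. There the hierarchical space of level $\ell$ from \cite{FGLW} has resolution $m=2^\ell\delta/(H+2\delta)$. On a boundary subdomain the edge mesh is graded towards the two ends of $\Gamma_i$. We always take intervals of length $\simeq\max\{h,\sigma/m\}$, so that $\dim E_i\lesssim mH/\delta$, with $O(m\log(\delta/h))$ additional functions on boundary subdomains.

The local and global edge multiscale spaces are
\begin{equation}\label{eq:coarse}
W_i=\{v\in V_i^\partial:v|_{\Gamma_i}\in E_i\},\qquad V_{h,0}=\sum_i\tilde R_i^T(W_i+\overline{W_i}).
\end{equation}
If the local Dirichlet problem is uniquely solvable, $W_i$ is spanned by the extensions of the hat functions of the edge mesh. Definition \eqref{eq:coarse} also makes sense at local resonances. For interior subdomains $\overline{W_i}=W_i$.

The construction differs from \cite{FGLW} in three respects. The partition of unity vanishes near $\Gamma_i$. Boundary subdomains keep the impedance condition on $\partial\Omega$ and use graded edge meshes. No additional bubble function is included.

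\section{Convergence analysis}\label{sec:conv}

We first prove a quantitative uniqueness statement for planar networks. We then transfer it to the Helmholtz equation, deduce the local approximation property by duality, and finally estimate the error operator \eqref{eq:hybrid}.

\subsection{Oscillating flux on a planar network}

Let $D$ be a rectangle that is a union of triangles, let $x_0\in\partial D$, and let $R$ be at most half the shorter side of $D$. Write $B_r$ for the open disc with center $x_0$ and radius $r$, and $D_r=D\cap B_r$. For $r\le R$, both $\partial D\cap B_r$ and $\overline D\cap\partial B_r$ are connected.

\begin{lemma}\label{lem:network}
Let the conductances be admissible. Let $z$ be a real finite element function with $z=0$ on $\partial D\cap B_{2R}$ and $\cL z=0$ at the nodes in $D_R$. Consider an edge mesh on $\partial D$ whose intervals meeting $B_R$ have length at most $\eta$, where $\eta\ge h$. Suppose that
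\[
\sum_{x\in\partial D}\cL z(x)\,\psi(x)=0
\]
for every hat function $\psi$ of the edge mesh that is supported in $B_R$. Then, with $\theta>0$ and $C$ depending only on $\Lambda$ and the mesh regularity,
\[
\|\nabla z\|_{D_{\theta R}}\le Ce^{-\theta R/\eta}\|\nabla z\|_{D_R}.
\]
\end{lemma}

\begin{proof}
We fix $\theta\le1/100$ in Step 5, and the constants before that point do not depend on it. Put $L=\theta R/\eta$. We may assume $L\ge4$, so that $h\le\eta\le R/400$, and also $\|\nabla z\|_{D_R}>0$.

\emph{Step 1: the conjugate function.} Since $D_R$ is simply connected and $\cL z=0$ there, we can assign numbers $z^*(T)$ to the triangles meeting $D_R$ such that
\begin{equation}\label{eq:CR}
z^*(T)-z^*(T')=c_{xx'}\,(z(x')-z(x))
\end{equation}
whenever the edge from $x$ to $x'$ meets $D_R$ and has $T$ on its left and $T'$ on its right. For a boundary edge $e$, let $z^*(e)$ be the value on the adjacent triangle.

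Up to a fixed sign, $\cL z(x)$ at a boundary node $x$ is the difference of $z^*$ on the two boundary edges at $x$. Summation by parts turns the orthogonality into $\sum_ez^*(e)\,d_e\psi=0$. Thus $z^*$ has the same mean on any two consecutive intervals contained in $B_R$. We normalize $z^*$ so that
\begin{equation}\label{eq:mean}
z^*\text{ has mean zero on every interval contained in }B_R.
\end{equation}

We claim that $|z|+|z^*|\lesssim\|\nabla z\|_{D_R}$ on all triangles meeting $D_{2R/3}$. By averaging and the Cauchy--Schwarz inequality, there is $r\in(2R/3,5R/6)$ such that $\partial B_r$ contains no node and
\[
\sum_{T\cap\partial B_r\ne\emptyset}\|\nabla z\|_T\lesssim\|\nabla z\|_{D_R}.
\]
These triangles form a chain that starts on $\partial D$. On this chain, $|z|$ and the oscillation of $z^*$ are therefore $\lesssim\|\nabla z\|_{D_R}$. The bound for $z$ extends to $D_r$ by the maximum principle, because the good edges connect all nodes.

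For $z^*$, let $t$ be its maximum on the chain. Put $p=(z^*-t)_+$ on the triangles inside $B_r$ and $p=0$ elsewhere. The increments of $z$ sum to zero around each triangle and vanish on boundary edges. Hence
\[
\sum_{xx'}(p(T)-p(T'))(z(x')-z(x))=0,
\]
where the sum is over interior edges. By \eqref{eq:CR}, each term with $p(T)\ne p(T')$ is positive. So $p=0$. The minimum is treated in the same way, and \eqref{eq:mean} completes the claim.

After multiplying $z$ by a constant, we may assume that $\|\nabla z\|_{D_R}\simeq1$ and that the point $(z(x),z^*(T))$ lies in the unit disc for each vertex $x$ of each triangle $T$ meeting $D_{2R/3}$.

\emph{Step 2: rectangles.} To an edge as in \eqref{eq:CR} we associate the axis-parallel rectangle $\cR_e\subset\mathbb R^2$ with opposite corners $(z(x),z^*(T'))$ and $(z(x'),z^*(T))$. Its height is $c_e$ times its width. Its vertical sides are \emph{attached} to the nodes $x,x'$, and its horizontal sides to the triangles $T,T'$. For a boundary edge, $\cR_e$ is the point $(0,z^*(e))$. Define
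\[
\lambda=e^{-3L},\qquad\rho(y)=(|y|^2+\lambda^2)^{1/2},\qquad w(y)=\log(\rho(y)/\lambda).
\]
Then $|\nabla w|\le\rho^{-1}$, and $0\le w\le4L$ on the unit disc. For a side $S$ and an edge $e$, put
\[
l(S)=\int_S\rho^{-1}ds,\qquad\cE_e=\int_{\cR_e}\rho^{-2}dy.
\]
By the \emph{sides of a triangle} $T$ we mean the three horizontal sides attached to $T$ and the six vertical sides of the rectangles $\cR_e$, $e\subset T$. Let $l_T$ be the sum of $l(S)$ over these nine sides, and let $\cE_T=\sum_{e\subset T}\cE_e$. For the triangles meeting $B_{R/2}$ we have
\begin{equation}\label{eq:la}
l_T\lesssim L,\qquad\min\{l_T,l_T^2\}\lesssim\cE_T.
\end{equation}
The first bound follows by direct integration. For the second, let $S$ be a side of $\cR_e$ of length $s$ whose perpendicular side has length at least $s/\Lambda$. All vertical sides, and the horizontal sides belonging to good edges, are of this kind. Since $\rho$ is $1$-Lipschitz,
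\[
\cE_e\gtrsim\int_S\min\{s,\rho\}\,\rho^{-2}\,ds.
\]
If $\rho\ge s$ on $S$, the right side is at least $l(S)^2$ by the Cauchy--Schwarz inequality. Otherwise $\rho\le2s$ on $S$, and it is at least $l(S)/2$. The remaining horizontal side of $T$ lies in the union of the other two. This proves \eqref{eq:la}.

\emph{Step 3: an area bound.} Choose $0\le\chi\le1$ with $\chi=1$ on $B_{R/3}$, $\chi=0$ outside $B_{R/2}$ and $|\nabla\chi|\le6/R$. Let $\chi_e$ be its value at the midpoint of $e$, and let $\chi_T=\min_T\chi$.

Let $\alpha$ be a smooth $1$-form whose pullback to the axis $\{y_1=0\}$ vanishes. By \eqref{eq:CR}, the loop through the corners indexed by $(x,T')$, $(x',T')$, $(x',T)$, $(x,T)$ runs counterclockwise around $\cR_e$. With this orientation, the sides attached to a triangle or to an interior node form a closed path on a straight line. The sides attached to a boundary node lie on the axis. In each case the integrals of $\alpha$ over these sides sum to zero.

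Apply Stokes' theorem in $\sum_e\chi_e^2\int_{\cR_e}d\alpha$. By the preceding observation, we may subtract from the weight $\chi_e^2$ of each side the value of $\chi^2$ at the node, or at the barycenter of the triangle, to which that side is attached. This gives
\begin{equation}\label{eq:stokes}
\Big|\sum_e\chi_e^2\int_{\cR_e}d\alpha\Big|\lesssim\frac hR\sum_T\Big(\chi_T+\frac hR\Big)|\alpha|_T.
\end{equation}
Here $T$ runs over the $O(R^2/h^2)$ triangles meeting $B_{R/2}$, and $|\alpha|_T$ is the sum of $|\int_S\alpha|$ over the sides of $T$.

Take $\alpha=w|y|^{-2}(y_1dy_2-y_2dy_1)$. This form is smooth, and $d\alpha=\rho^{-2}dy_1\wedge dy_2$. On the unit disc $|\alpha|=w/|y|\lesssim L/\rho$. Moreover $|\int_S\alpha|\le4\pi L$, since a segment subtends an angle of at most $\pi$. So \eqref{eq:la} gives $|\alpha|_T\lesssim L\min\{1,\cE_T^{1/2}\}$.

Put $\cE=\sum_e\chi_e^2\cE_e$ and note that $\sum_T\chi_T^2\cE_T\le2\cE$. Then \eqref{eq:stokes} and the Cauchy--Schwarz inequality yield $\cE\lesssim L\cE^{1/2}+L$. Therefore
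\begin{equation}\label{eq:area}
\cE\lesssim L^2.
\end{equation}

\emph{Step 4: few intervals carry a large oscillation.} Now take $\alpha=\tanh(y_1/\varepsilon)\,\rho^{-1}dy_2$. By \eqref{eq:la}, $|\alpha|_T\le l_T\lesssim\min\{L,(L\cE_T)^{1/2}\}$. Also $|\partial_1\rho^{-1}|\le\rho^{-2}$. Hence \eqref{eq:stokes} and \eqref{eq:area} give
\[
\sum_e\chi_e^2\int_{\cR_e}\frac{\operatorname{sech}^2(y_1/\varepsilon)}{\varepsilon\rho}\,dy\lesssim\cE+(L\cE)^{1/2}+L\lesssim L^2.
\]
If $e$ has an endpoint $x\in\partial D$, its integral converges as $\varepsilon\to0$ to $l(S)$, where $S$ is the side attached to $x$. All terms are nonnegative, so
\begin{equation}\label{eq:trace}
\sum_{x\in\partial D\cap B_{R/4}}\ \sum_{S\text{ attached to }x}l(S)\lesssim L^2.
\end{equation}
Call an interval $J\subset B_{R/4}$ \emph{active} if $w(0,z^*(e))>L$ for some fine edge $e\subset J$. In that case, by \eqref{eq:mean}, the sides attached to the interior nodes of $J$ cover the segment from the origin to $(0,z^*(e))$. They contribute at least $L$ to \eqref{eq:trace}. So there are at most $CL$ active intervals.

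\emph{Step 5: length and area.} Suppose that $|z(x_1)|\ge e^{-L}$ at some node $x_1\in B_{2\theta R}$. By the maximum principle, a path of edges leads from $x_1$ out of $B_{R/4}$ through nodes with $|z|\ge e^{-L}$. At each node $x$ of this path, $w(z(x),\cdot)\ge2L$.

In one of the two directions from $x_0$, the boundary $\partial D$ is straight for a length $R$. Call $r\in(2\theta R,R/8)$ \emph{regular} if $\partial B_r$ contains no node and meets this straight piece in an inactive interval. The other radii have total measure at most $CL\eta=C\theta R$. Thus
\begin{equation}\label{eq:regular}
\int_{\rm regular}\frac{dr}r\ge\log\frac1{16\theta}-C.
\end{equation}
For regular $r$, the arc $\overline D\cap\partial B_r$ starts on a boundary edge with $w(0,z^*(e))\le L$ and crosses the path. Follow a simple chain of triangles meeting the arc. It yields a polygonal line of sides, with at most two sides of each triangle, along which $w$ increases by at least $L$. Hence $\sum_{T\cap\partial B_r\ne\emptyset}l_T\ge L$.

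This sum has $O(r/h)$ terms. Either the terms with $l_T\ge1$ or those with $l_T<1$ contribute at least $L/2$. By \eqref{eq:la}, the Cauchy--Schwarz inequality and $r\ge Lh$,
\[
\sum_{T\cap\partial B_r\ne\emptyset}\cE_T\gtrsim\min\{L,L^2h/r\}=L^2h/r.
\]
Each triangle here has $\chi_T=1$ and meets $\partial B_r$ for a set of radii of measure at most $h$. Integrating in $r$ and using \eqref{eq:area}, we find $\int_{\rm regular}dr/r\le C$. For sufficiently small $\theta$ this contradicts \eqref{eq:regular}.

We conclude that $|z|<e^{-L}$ at all nodes in $B_{2\theta R}$. Let $\xi$ be a cutoff that equals $1$ on $B_{\theta R+h}$, vanishes outside $B_{2\theta R-h}$, and has gradient $O(1/(\theta R))$. Testing $\cL z=0$ with $\xi^2z$ gives
\[
\sum_ec_e|d_e(\xi z)|^2=\sum_{e=xx'}c_e\,z(x)z(x')|d_e\xi|^2\lesssim e^{-2L}.
\]
The assertion follows from \eqref{eq:green}.
\end{proof}

\subsection{Local approximation}

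For $z\in V_{h,i}^0$, define the discrete flux by
\[
q(x)=a_{\Omega_i}(z,\varphi_x)\quad(x\in\Gamma_i),\qquad\langle q,v\rangle=\sum_{x\in\Gamma_i}q(x)v(x).
\]

\begin{lemma}\label{lem:flux}
Let Assumptions \ref{ass:mesh} and \ref{ass:dd} hold, and let the edge mesh have resolution $m\ge C$. Let $z\in V_{h,i}^0$ satisfy $a_{\Omega_i}(z,\varphi_x)=0$ at all nodes $x\in\overline\Omega_i\setminus\Gamma_i$ within distance $\delta/4$ of $\Gamma_i$. If $\langle q,\psi\rangle=0$ for all $\psi\in E_i$, then
\[
|\langle q,v\rangle|\lesssim e^{-cm}\|\nabla z\|_{\Omega_i}\|\nabla v\|_{\Omega_i}\qquad\text{for all }v\in V_{h,i}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Let $\tau\le1/16$ be a small constant, fixed in Step 2. Since $\sigma$ is $1$-Lipschitz, there is a Whitney covering of $\Gamma_i\setminus\partial\Omega$ with centers $x_j$ and radii $r_j=\tau\sigma(x_j)$ with two properties. The discs $B(x_j,3r_j)$ have bounded overlap. There is a partition of unity $\{\hat\zeta_j\}$ on $\Gamma_i\setminus\partial\Omega$ with $\supp\hat\zeta_j\subset B(x_j,\theta r_j/4)$ and Lipschitz constants $O(r_j^{-1})$.

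Let $\zeta_j\in E_i$ interpolate $\hat\zeta_j$, with value zero on $\partial\Omega$. If all intervals containing a node $x$ are single fine edges, then $q(x)=0$ by orthogonality. This applies in particular to the ends of $\Gamma_i$. Hence $\langle q,v\rangle=\sum_j\langle q,\zeta_jv\rangle$.

Discard the indices with $\zeta_jq\equiv0$. For each remaining $j$, an interval with at least two fine edges meets $\supp\hat\zeta_j$. Therefore $h\lesssim r_j/m$, and all intervals meeting $B(x_j,3r_j)$ have length at most some $\eta_j$ with $h\le\eta_j\lesssim r_j/m$. For large $m$, we can extend $\zeta_j$ to a function on $\overline\Omega_i$ that is supported in $B(x_j,\theta r_j/2)$ and has Lipschitz constant $O(r_j^{-1})$. We also have $h\le\theta r_j/4$.

Fix such a $j$. We use the notation of Lemma \ref{lem:network} with $D=\Omega_i$, $x_0=x_j$ and $R=r_j$. The disc $B_{4R}$ does not meet $\partial\Omega$, it lies within $\delta/4$ of $\Gamma_i$, and $kR\le\tau$.

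\emph{Step 2: a positive solution.} Let $\cL$ have the conductances of Lemma \ref{lem:cond}, and let $U$ be the set of nodes in $D_{2R}$. If a real function $p$ vanishes at all nodes outside $U$ and $|\cL p|\le Mh^2$ on $U$, then
\begin{equation}\label{eq:stamp}
\max|p|\lesssim MR^2.
\end{equation}
This is the usual truncation argument (cf.\ \cite{CR}). Put $p_t=\Pi_h(p-t)_+$ and $\Phi(t)=h^2\sum_xp_t(x)$ for $t\ge0$. Testing with $p_t$ gives $\|\nabla p_t\|_D^2\lesssim M\Phi(t)$. The planar Sobolev inequality gives
\[
\Phi(t)\lesssim|\supp p_t|\,\|\nabla p_t\|_D\lesssim|\Phi'(t)|\,\|\nabla p_t\|_D.
\]
So $\Phi\lesssim M|\Phi'|^2$. Integrating, $\max p\lesssim(M\Phi(0))^{1/2}\lesssim M|\Phi'(0^+)|\lesssim MR^2$. The same applies to $-p$.

We seek $\phi$ with $\phi=1$ at the nodes outside $U$ and $\cL\phi(x)=\beta_x\phi(x)$ for $x\in U$. By \eqref{eq:stamp}, this is a fixed point problem with contraction constant $C\tau^2$ in the maximum norm. We fix $\tau$ so that $C\tau^2\le1/3$, and obtain a solution with $1/2\le\phi\le3/2$.

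\emph{Step 3: removal of the Helmholtz term.} The conductances $\tilde c_{xy}=\phi(x)\phi(y)c_{xy}$ are admissible. Let $\tilde\cL$ be their network operator. Lemma \ref{lem:cond} gives, for $p\in V_{h,i}^0$ and all nodes $x\in\overline D\cap B_{2R}$,
\begin{equation}\label{eq:doob}
\phi(x)\,a_{\Omega_i}(p,\varphi_x)=\tilde\cL(p/\phi)(x).
\end{equation}
For $x\in U$ this uses the equation for $\phi$, and for $x\in\Gamma_i$ it uses $p(x)=0$.

Since $\phi=1$ on $\Gamma_i$, the function $\tilde z=\Pi_h(z/\phi)$ has the same flux $q$ as $z$ in $B_{2R}$. Its real and imaginary parts thus satisfy the hypotheses of Lemma \ref{lem:network}. Take $p=\Pi_h(\xi z)$, with a cutoff $\xi$ that equals $1$ on $B_{3R/2}$ and is supported in $B_{2R}$. By \eqref{eq:doob}, \eqref{eq:green} and Friedrichs' inequality,
\[
\|\nabla\tilde z\|_{D_R}^2\lesssim\sum_e\tilde c_e|d_e(p/\phi)|^2=a_{\Omega_i}(p,p)\lesssim\|\nabla z\|_{D_{3R}}^2.
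\]
Lemma \ref{lem:network} now yields $\|\nabla\tilde z\|_{D_{\theta R}}\lesssim e^{-cm}\|\nabla z\|_{D_{3R}}$.

Let $v_j$ be the mean of $v$ over $D_{3R}$. Since $\langle q,\zeta_j\rangle=0$, formula \eqref{eq:green} and Poincar\'e's inequality give
\[
|\langle q,\zeta_jv\rangle|=\Big|\sum_e\tilde c_e\,d_e\tilde z\;d_e\big(\zeta_j(v-v_j)\big)\Big|\lesssim e^{-cm}\|\nabla z\|_{D_{3R}}\|\nabla v\|_{D_{3R}}.
\]
Summing over $j$ and using the bounded overlap completes the proof.
\end{proof}

We measure local errors by $\|v\|_{*,i}^2=\|\nabla v\|_{\omega_i}^2+(k^2+H^{-2})\|v\|_{\omega_i}^2$.

\begin{theorem}[Exponential convergence of the edge multiscale space]\label{thm:local}
Let Assumptions \ref{ass:mesh} and \ref{ass:dd} hold, and let the edge mesh on $\Gamma_i$ have resolution $m$. There are $c_0,c,C>0$ with the following property. Suppose that either
\begin{itemize}
\item[(i)] $kH\le c_0$ and $m\ge C$, or
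\item[(ii)] $\|A^{-1}\|\le\gamma$ and $m\ge C\log(2\gamma)$.
\end{itemize}
Then $\dim W_i=\dim E_i$, and
\begin{equation}\label{eq:local}
\min_{v\in W_i}\|u-v\|_{*,i}\le e^{-cm}\|\nabla u\|_{\Omega_i}\qquad\text{for all }u\in V_i^\partial.
\end{equation}
Case (i) also holds for $0\le k<1$.
\end{theorem}

\begin{proof}
Let $F$ be a linear functional on $V_{h,i}$ that vanishes on $W_i$ and satisfies $|F(v)|\le\|v\|_{*,i}$. By the Hahn--Banach theorem it suffices to bound $|F(u)|$.

The form $b(v,w)=a_{\Omega_i}(v,\bar w)$ is bilinear and symmetric. Put $X=\{v\in V_{h,i}:v|_{\Gamma_i}\in E_i\}$. The space $W_i$ is the common kernel in $X$ of the functionals $b(\cdot,w)$ with $w\in V_{h,i}^0$. So there is $z\in V_{h,i}^0$ with $F=b(\cdot,z)$ on $X$.

We have $F(\varphi_x)=0$ for all nodes within $\delta/4$ of $\Gamma_i$. It follows that
\begin{equation}\label{eq:dual}
b(v,z)=F(v)+\langle q,v\rangle\qquad\text{for all }v\in V_{h,i},
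\end{equation}
where $q$ is the flux of $z$, and that $z$ satisfies the hypotheses of Lemma \ref{lem:flux}. Taking $v=u$ gives
\begin{equation}\label{eq:Fu}
|F(u)|=|\langle q,u\rangle|\lesssim e^{-cm}\|\nabla z\|_{\Omega_i}\|\nabla u\|_{\Omega_i}.
\end{equation}

It remains to bound $z$. If $kH\le c_0$ with $c_0$ small, take $v=\bar z$ in \eqref{eq:dual}. Friedrichs' inequality gives
\[
\|\nabla z\|_{\Omega_i}^2\lesssim\operatorname{Re}b(\bar z,z)\le\|z\|_{*,i}\lesssim\|\nabla z\|_{\Omega_i}.
\]
If $kH>c_0$, then $\|\cdot\|_{*,i}\lesssim\|\cdot\|_{V(\Omega_i)}$. Extend $z$ by zero. By \eqref{eq:dual} it solves the \emph{global} discrete problem with right-hand side $F+q$. Lemma \ref{lem:flux} gives
\[
\|z\|_V\le C\gamma\,(1+e^{-cm}\|z\|_V),
\]
so $\|z\|_V\lesssim\gamma$ under (ii). In both cases \eqref{eq:Fu} implies \eqref{eq:local}, after enlarging $C$ and decreasing $c$.

For $F=0$ the same estimates force $z=0$. Thus $w\mapsto b(\cdot,w)|_X$ is injective on $V_{h,i}^0$, and $\dim W_i=\dim X-\dim V_{h,i}^0=\dim E_i$. The assumption $k\ge1$ was not used in case (i).
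\end{proof}

\begin{remark}
For an interior subdomain with $\delta\simeq H$ we have $n=\dim W_i\lesssim m$. So \eqref{eq:local} gives the rate $e^{-cn}$, which is the planar rate for optimal spaces in \cite{HMP}. Harmonic polynomials show that no better rate is possible for the Laplacian. The approximant in \eqref{eq:local} is not, in general, the extension of a projection of $u|_{\Gamma_i}$. The coarse solver does not need to know it.
\end{remark}

\subsection{Contractivity}

\begin{theorem}[Convergence of the hybrid Schwarz iteration]\label{thm:hybrid}
Let Assumptions \ref{ass:mesh} and \ref{ass:dd} and the bounds \eqref{eq:stab} hold. There are $c_0,c,C>0$ with the following property. Suppose that all edge meshes have resolution
\[
m\ge C\log(\gamma/h),
\]
and that the coarse solver is either {\rm(G)} with $kH\le c_0$, or {\rm(LS)} with arbitrary $H$. Then $B_{\rm hybrid}$ is well defined, and
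\[
\|I-B_{\rm hybrid}A\|_{V\to V}\le e^{-cm},\qquad\dim V_{h,0}\lesssim\frac mH\Big(\frac1\delta+\log\frac\delta h\Big).
\]
\end{theorem}

\begin{proof}
The dimension bound follows from Section \ref{sec:coarse}, since only $O(H^{-1})$ subdomains touch $\partial\Omega$. Below, $\dist$ refers to $\|\cdot\|_V$, and powers of $h^{-1}$ are estimated crudely. The inverse inequality gives
\[
\|R_i^Tw\|_V\lesssim h^{-1}\|w\|_{V(\Omega_i)},\qquad\|\tilde R_i^Tw\|_V\lesssim h^{-1}\|w\|_{*,i}.
\]
Since $N\le h^{-2}$, Theorem \ref{thm:local} implies
\begin{equation}\label{eq:glob}
\dist\Big(\sum_i\tilde R_i^Tu_i,V_{h,0}\Big)\lesssim h^{-3}e^{-cm}\max_i\|\nabla u_i\|_{\Omega_i}\qquad(u_i\in V_i^\partial).
\end{equation}
The functions in \eqref{eq:remainder} satisfy $\|v_i^\partial\|_{V(\Omega_i)}\lesssim\gamma h^{-1}\|v\|_V$. Therefore
\begin{equation}\label{eq:dist}
\dist\big((I-B_{\rm RAS}A)v,V_{h,0}\big)\lesssim\gamma h^{-4}e^{-cm}\|v\|_V.
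\end{equation}
By \eqref{eq:hybrid}, \eqref{eq:dist} and the condition on $m$, it suffices to prove that
\begin{equation}\label{eq:qo}
\|(I-B_{\rm c}A)v\|_V\lesssim\gamma h^{-1}\dist(v,V_{h,0})\qquad(v\in V_h).
\end{equation}
For (LS), this follows from the minimizing property, from \eqref{eq:garding} and \eqref{eq:stab}, and from the norm equivalence $h\|r\|_{V_h'}\lesssim|r|_2\lesssim\|r\|_{V_h'}$.

For (G) we use the Schatz argument \cite{Sch}. Let $e\in V_h$ satisfy $a(e,v_0)=0$ for all $v_0\in V_{h,0}$. Let $p\in V_h$ solve $a(p,w)=\int_\Omega\bar e\,\bar w$ for all $w\in V_h$. Then $\|p\|_V\le\gamma\|e\|_\Omega$, and by symmetry $a(e,\bar p)=\|e\|_\Omega^2$.

Since $kH\le c_0$, we can split $p|_{\Omega_i}=p_i^0+p_i^\partial$, with $p_i^0\in V_{h,i}^0$, $p_i^\partial\in V_i^\partial$ and $\|\nabla p_i^0\|_{\Omega_i}\lesssim H\|e\|_{\Omega_i}$. The gradient of $\chi_i$ is supported within $2\delta$ of $\Gamma_i$, where $p_i^0$ vanishes. Friedrichs' inequality in the strip of width $3\delta$ along $\Gamma_i$ therefore gives $\|\tilde R_i^Tp_i^0\|_V\lesssim\|\nabla p_i^0\|_{\Omega_i}$. By finite overlap and \eqref{eq:glob},
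\[
\dist(p,V_{h,0})\lesssim(H+\gamma h^{-3}e^{-cm})\|e\|_\Omega.
\]
The space $V_{h,0}$ is closed under conjugation, so $\bar p$ obeys the same bound. Orthogonality and $k\le h^{-1}$ now give
\[
k\|e\|_\Omega\lesssim(kH+\gamma h^{-4}e^{-cm})\|e\|_V.
\]
For small $c_0$ and large $C$, \eqref{eq:garding} yields
\[
\|e\|_V^2\lesssim|a(e,e)|\lesssim\|e\|_V\dist(e,V_{h,0}).
\]
Taking $e\in V_{h,0}$ shows that the coarse problem is uniquely solvable. Taking $e=(I-B_{\rm c}A)v$ proves \eqref{eq:qo}, even without the factor $\gamma h^{-1}$.
\end{proof}

\begin{remark}[Choice of parameters]
Suppose that $k\ge2$, $\delta\simeq k^{-1}$ and $\gamma/h\le k^s$ for a fixed $s$. With constants now depending also on $s$, a resolution $m\simeq\log k$ gives
\[
\|I-B_{\rm hybrid}A\|_{V\to V}\le k^{-1},\qquad\dim V_{h,0}\lesssim kH^{-1}\log k.
\]
For $H\simeq k^{-1}$ this means level $\ell=\log_2\log k+O(1)$ on interior subdomains and coarse dimension $O(k^2\log k)$. In the same regime, the bound of \cite{MASZ} asks for $O(\log^2k)$ eigenfunctions per subdomain. Polynomial stability is an assumption on the medium. Theorem \ref{thm:hybrid} itself holds for any value of $\gamma$.
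\end{remark}

\section{A lower bound in three dimensions}\label{sec:3d}

In this section $k=0$, all functions are real, and constants are absolute. Let $D=(-3,3)^3$ and $\omega=(-1,1)^3$. For a bounded, symmetric, uniformly elliptic coefficient $\sA$, let $\cH_\sA\psi$ solve $\nabla\cdot(\sA\nabla w)=0$ in $D$ with $w=\psi$ on $\partial D$.

\begin{theorem}[No fixed boundary data converge exponentially]\label{thm:3d}
There are $\kappa_*,\beta,c>0$ with the following property. Let $n\ge1$, and let $E$ be any space of Lipschitz functions on $\partial D$ with $\dim E\le n$. Then there are a measurable scalar coefficient $\kappa_*^{-1}\le\mu\le\kappa_*$ and a nonconstant Lipschitz function $g$ on $\partial D$ such that
\begin{equation}\label{eq:lower}
\inf_{\psi\in E}\|\nabla(\cH_\mu g-\cH_\mu\psi)\|_\omega\ge c\,n^{-\beta}\|\nabla\cH_\mu g\|_D.
\end{equation}
Given a shape regular family of tetrahedral meshes, $\mu$ can be chosen so that \eqref{eq:lower} also holds for the linear finite element extensions of the interpolated data, on all sufficiently fine meshes.
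\end{theorem}

For the edge space of level $\ell$ we have $n\simeq4^\ell$, so its worst-case error is at least $c\,4^{-\beta\ell}$. For the same coefficient, the optimal space has error at most $\exp(-cn^{1/2})$ for large $n$ \cite[Theorem 1]{HMP}.

Besides interior Schauder estimates, we use three classical results.
\begin{itemize}
\item[(U)] If $\sA$ is smooth in a connected open set, a solution there that is constant on a nonempty open subset is constant \cite{Ar}.
\item[(M)] There is $p>2$ such that $\|\nabla\cH_\sA\psi\|_{L^p(D)}\le C\operatorname{Lip}(\psi)$, with $p$ and $C$ depending only on the ellipticity bounds \cite{Me,Gr}.
\item[(H)] Every such $\sA$ is the $G$-limit of scalar coefficients $\mu_j$, whose upper and lower bounds depend only on those of $\sA$ \cite{MS}. In particular, $\cH_{\mu_j}\psi\rightharpoonup\cH_\sA\psi$ in $H^1(D)$ for each Lipschitz $\psi$.
\end{itemize}

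The first ingredient is a solution that is invisible from the boundary, yet decays only algebraically towards it. The exchange of Fourier modes in its construction is the device of \cite{Pl,Mi}.

\begin{lemma}\label{lem:cascade}
There are an open solid torus $U\subset D$ meeting $\omega$, a connected Lipschitz collar $U'\subset U$ of $\partial U$, a uniformly elliptic symmetric coefficient $\sA_0$, a function $z_0\in C^2(\overline D)$ and a number $M$ with the following properties.
\begin{itemize}
\item[(a)] $\partial U\cap\partial D$ contains a square $\Sigma$.
\item[(b)] Outside $U$, $\sA_0=I$ and $z_0=0$. In $U$ both are smooth, and $|\nabla^j\sA_0|\le C_j\dist(\cdot,\partial U)^{-j}$.
\item[(c)] There is $f_0\in C_c^\infty(\omega)$ with $\int_D\sA_0\nabla z_0\cdot\nabla w=\int_Df_0w$ for all $w\in H^1(D)$.
\item[(d)] For $0<\varepsilon<1$, the set
\[
G_\varepsilon=\{x\in U':\dist(x,\partial U)\ge\varepsilon,\ |\nabla z_0(x)|\ge\varepsilon^{M+1}\}
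\]
satisfies $|U'\setminus G_\varepsilon|\le C\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
We first work with $(\xi_0,\xi_1)\in(\mathbb R/2\pi\mathbb Z)^2$ and $0<t\le1$. Let $0\le\zeta\le1$ be smooth, supported in $[0.7,2.6]$ and equal to $1$ on $[0.8,2.4]$. For a large $M$, and with $[j]=j\bmod2$, set
\[
u=\sum_{j\ge0}\alpha_j(t)\cos(2^j\xi_{[j]}),\qquad\alpha_j(t)=\zeta(s)\,e^{-jM/2-M/s},\quad s=2^jt.
\]
At most two terms are nonzero at any $t$, and they are consecutive.

Choose a smooth function $b$ on $(0,\infty)$ with $b\simeq M^2$, $b(4s)=b(s)$, and $b(s)=M^2s^{-4}-2Ms^{-3}$ on $[0.7,2.6]$. Put $b_0(t)=b(t)$ and $b_1(t)=b(2t)$. Then
\[
u_{tt}+b_0u_{\xi_0\xi_0}+b_1u_{\xi_1\xi_1}=\sum_jr_j(t)\cos(2^j\xi_{[j]}),
\]
where $r_j$ is supported in the zones $s\in[0.7,0.8]$ and $s\in[2.4,2.6]$. These zones are disjoint for different $j$. In each of them exactly one other term is present, with index $j'=j+1$ and $j'=j-1$ respectively, and its cutoff equals $1$. Comparing exponents, we find there
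\begin{equation}\label{eq:ratio}
\alpha_j\le e^{-M/12}\alpha_{j'},\qquad|r_j|\le CM4^je^{-M/12}\alpha_{j'}.
\end{equation}

In such a zone write $X=\xi_{[j']}$, $Y=\xi_{[j]}$, $m'=2^{j'}$ and $m=2^j$. Define a symmetric $2\times2$ matrix $P$ by $P_{YY}=0$ and
\begin{align*}
P_{XY}&=\frac{2r_j}{\alpha_{j'}mm'}\sin m'X\,\sin mY,\\
P_{XX}&=\frac{r_j}{\alpha_{j'}m'^2}\Big(\cos m'X\,\cos mY-\frac{2\alpha_j}{\alpha_{j'}}\sin^2mY\Big).
\end{align*}
Put $P=0$ outside the zones. Direct multiplication gives
\[
P\nabla_\xi u=-r_j\Big(\frac1{m'}\sin m'X\,\cos m'X\,\cos mY,\ \frac2m\sin^2m'X\,\sin mY\Big),
\]
and the divergence of this field is $-r_j\cos mY$. Hence $u_{tt}+\nabla_\xi\cdot(\mathsf B\nabla_\xi u)=0$ with $\mathsf B=\operatorname{diag}(b_0,b_1)+P$.

By \eqref{eq:ratio}, $|P|\le CMe^{-M/12}$. We fix $M$ so large that $\mathsf B$ is uniformly elliptic and that $u$, extended by zero to $t\le0$, is $C^2$. By scaling, the derivatives of $\mathsf B$ of order $i$ are $O(t^{-i})$. If $1\le2^jt<2$, then
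\begin{equation}\label{eq:grad}
|\nabla u|\ge2^j\alpha_j|\sin(2^j\xi_{[j]})|\ge c\,t^M|\sin(2^j\xi_{[j]})|.
\end{equation}

It remains to embed this solution in $D$. In cylindrical coordinates $(r,x_3)$, take a smooth convex body $K\subset[\frac14,\frac34]\times[-3,1]$. We require that $K$ contain $y_0=(\frac12,0)$ in its interior, and that $\partial K$ contain a segment of $\{x_3=-3\}$. Let $U$ be the interior of the solid obtained by rotating $K$ about the $x_3$-axis. This gives (a).

Let $y(\xi_1)$ be a smooth regular parametrization of $\partial K$. Map $(\xi_0,\xi_1,t)$ to the point $y_0+(1-\frac9{10}t)(y(\xi_1)-y_0)$, rotated by the angle $\xi_0$. This is a diffeomorphism onto its image for $0\le t\le1$. Let $U'$ be the image of $\{0<t<3/4\}$. Then $U\setminus U'$ is a compact subset of $\omega$.

Transport $u$ and the divergence form operator by this map. Between $t=3/4$ and $t=1$, cut the solution off and interpolate the coefficient smoothly to $I$. Extend them by $0$ and $I$ to the rest of $D$. Property (b) holds by construction. Property (c) holds because $\nabla z_0=0$ on $\partial U$. Property (d) follows from \eqref{eq:grad}.
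\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3d}]
Write $\cH_0=\cH_{\sA_0}$.

\emph{Step 1: a field that $E$ does not detect.} Place $n+1$ disjoint copies of a fixed smooth bump with mean zero in $\Sigma$, each scaled to diameter $\simeq n^{-1/2}$. Let $W$ be their span. For $g\in W$ with $\|g\|_{L^2(\Sigma)}=1$ we have $\operatorname{Lip}(g)\le Cn$.

Since $g$ has mean zero on $\Sigma$, the trace and Poincar\'e inequalities in $U'$ give $\|\nabla\cH_0g\|_{U'}\ge c$. By (M), H\"older's inequality and Lemma \ref{lem:cascade}(d),
\[
\|\nabla\cH_0g\|_{U'\setminus G_\varepsilon}\le Cn\,\varepsilon^{1/2-1/p}.
\]
We take $\varepsilon$ to be a small multiple of $n^{-2p/(p-2)}$. Then $\|\nabla\cH_0g\|_{G_\varepsilon}\ge c$ for all such $g$.

As $\nabla z_0$ is Lipschitz, there is $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, $\chi=1$ on $G_\varepsilon$ and $|\nabla\chi|\le C\varepsilon^{-M-1}$, such that
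\[
\dist(\cdot,\partial U)\ge\varepsilon/2\quad\text{and}\quad|\nabla z_0|\ge\varepsilon^{M+1}/2\qquad\text{on }\supp\chi.
\]
Since $\dim W>\dim E$, we can choose a normalized $g\in W$ with $\int_D\chi\nabla\cH_0g\cdot\nabla\cH_0\psi=0$ for all $\psi\in E$. For $\tau>0$ put $\mathbf f=\tau\chi\nabla\cH_0g$. Then
\begin{equation}\label{eq:blind}
\int_D\mathbf f\cdot\nabla\cH_0(g-\psi)\ge c\tau\qquad\text{for all }\psi\in E.
\end{equation}

\emph{Step 2: absorbing the field into the coefficient.} Let $z_1\in H_0^1(D)$ solve $\nabla\cdot(\sA_0\nabla z_1-\mathbf f)=0$, and put $z=z_0+z_1$. Apply interior Schauder estimates on balls of radius $c\varepsilon$, first to $\cH_0g$ and then to $z_1$. With Lemma \ref{lem:cascade}(b) and $\|\nabla z_1\|_D\le C\|\mathbf f\|_D$, they give
\[
|\mathbf f|+|\nabla z_1|\le C\tau n^C\qquad\text{on }\supp\chi.
\]
Let $\lambda_0$ be the lower ellipticity bound of $\sA_0$. We can therefore fix $\tau=cn^{-C}$ such that $\mathbf e:=\nabla z$ satisfies $\mathbf e\ne0$ and $|\mathbf f|\le\lambda_0|\mathbf e|/6$ on $\supp\chi$. Define
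\[
\sA=\sA_0-\frac{\mathbf f\otimes\mathbf e+\mathbf e\otimes\mathbf f}{|\mathbf e|^2}+\frac{(\mathbf f\cdot\mathbf e)\,\mathbf e\otimes\mathbf e}{|\mathbf e|^4}\quad\text{on }\supp\chi,
\]
and $\sA=\sA_0$ elsewhere. This coefficient is symmetric, smooth in $U$ and equal to $I$ outside $U$. It satisfies $|\sA-\sA_0|\le\lambda_0/2$ and
\[
\sA\nabla z=\sA_0\nabla z-\mathbf f.
\]

For Lipschitz $\psi$, put $w=\cH_\sA\psi$ and $w_0=\cH_0\psi$. Since $w-w_0\in H_0^1(D)$, Lemma \ref{lem:cascade}(c) and the equation for $z_1$ give
\[
\int_Df_0(w-w_0)=\int_D\sA\nabla z\cdot\nabla w-\int_D(\sA_0\nabla z-\mathbf f)\cdot\nabla w_0=\int_D\mathbf f\cdot\nabla w_0.
\]
The last equality holds because $z\in H_0^1(D)$. Likewise $\int_Df_0w_0=\int_D\sA_0\nabla z_0\cdot\nabla w_0=0$. Therefore
\[
\int_Df_0\,\cH_\sA\psi=\int_D\mathbf f\cdot\nabla\cH_0\psi\qquad\text{for every Lipschitz }\psi.
\]
The function $f_0$ is supported in $\omega$, and it has mean zero by (c). So \eqref{eq:blind} and Poincar\'e's inequality give a constant $c_1>0$ with
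\begin{equation}\label{eq:matrix}
\|\nabla\cH_\sA(g-\psi)\|_\omega\ge c_1\tau\qquad\text{for all }\psi\in E.
\end{equation}

\emph{Step 3: scalar coefficients and finite elements.} We first note that
\begin{equation}\label{eq:inj}
\nabla\cH_\sA\psi=0\ \text{ in }\omega\quad\Longrightarrow\quad\psi\text{ is constant}.
\end{equation}
Indeed, $w=\cH_\sA\psi$ is then constant in $U$ by (U). Hence $\sA\nabla w=\nabla w$ throughout $D$. So $w$ is harmonic in $D$, and therefore constant.

Take $\mu_j$ from (H). We claim that, for all large $j$, \eqref{eq:matrix} holds with constant $c_1/2$ for $\cH_{\mu_j}$ and for its finite element approximations on all sufficiently fine meshes.

Suppose not. For fixed $j$, the finite element extensions converge in $H^1(D)$ as the mesh is refined. So, along a subsequence, there are linear extension operators $\cH^{(j)}$, exact or discrete, and $\psi_j\in E$ such that
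\[
\cH^{(j)}\psi\rightharpoonup\cH_\sA\psi\quad(\psi\in E+\mathbb Rg),\qquad\|\nabla\cH^{(j)}(g-\psi_j)\|_\omega<c_1\tau/2.
\]
If $(\psi_j)$ is bounded modulo constants, pass to a convergent subsequence. Weak lower semicontinuity then contradicts \eqref{eq:matrix}. If it is unbounded, normalize it and pass to a limit. This produces a nonconstant $\psi\in E$ that contradicts \eqref{eq:inj}. The claim is proved.

Fix a large $j$ and put $\mu=\mu_j$. We have $\|\nabla\cH_\mu g\|_D\le Cn$, and the same bound holds on fine meshes. Since $\tau=cn^{-C}$, estimate \eqref{eq:lower} follows.
\end{proof}

\begin{remark}
The coefficient in Theorem \ref{thm:3d} depends on $E$, so the theorem does not conflict with the success of random data drawn after the medium is fixed \cite{BS,CLLW}. It concerns local approximation, uniformly over coefficients of bounded contrast. It makes no assertion about a fixed smooth medium, or about divergence of a particular iteration.
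\end{remark}

\section{Conclusion}

For planar media of bounded contrast, discretized as in Assumptions \ref{ass:mesh} and \ref{ass:dd}, extensions of hat functions approximate local solutions at the exponential rate of optimal spectral spaces. Under polynomial stability and with overlap of order $k^{-1}$, they give a contractive hybrid Schwarz method with $O(kH^{-1}\log k)$ coarse unknowns and no eigenvalue problems. In three dimensions, a uniform exponential rate requires boundary data that depend on the medium or are chosen at random.

Several questions remain. The planar constants depend on the contrast, and we have not estimated the conditioning of the coarse basis. The proof of Lemma \ref{lem:network} uses nonnegative conductances, and so does not cover higher order elements or obtuse meshes. In three dimensions, the best exponent $\beta$ in Theorem \ref{thm:3d} is unknown.

\end{document}
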